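\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\fD}{\mathfrak D}
\newcommand{\dN}{\mathrm N}
\newcommand{\pd}{\operatorname{PD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{The exact range of dependence for a two-sample test for relevant differences in persistence diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
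\maketitle

\begin{abstract}
We determine how much serial dependence is tolerated by the self-normalized test of Krebs and Rademacher for relevant differences of independent copy variances of \v Cech persistence diagrams. Let $\gamma_m$ bound the $L^p$-norm of the Hausdorff distance between a point cloud and its $m$-dependent approximation. For every $p$ but one, we give a condition on $(\gamma_m)$ which is necessary and sufficient for the validity of the test on the resulting class of processes. For the $r$-Wasserstein metric and clouds of arbitrary finite size in $\R^d$, $2\le d<r$, the critical rate is $m^{-a}$ with $a=\max\{1/p,\,1/2,\,r/(4(r-d))\}$. At slower rates no estimator of the variance is root-$n$ consistent throughout the class. The proofs rest on the optimal H\"older exponent of the squared Wasserstein distance and on two-parameter limit theorems for U-statistics which do not require a long-run variance.
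\end{abstract}

\noindent\emph{MSC2020:} Primary 62R40, 62G10; secondary 60F17.\\
\emph{Keywords:} functional central limit theorems, $m$-approximable data, persistence diagrams, relevant differences, self-normalization, U-statistics.
\bigskip

A test for relevant differences decides whether two parameters are further apart than a prescribed tolerance. For time series, self-normalization makes such tests pivotal; see Dette et al.\ \cite{DKV}. Krebs and Rademacher \cite{KR} used this idea to compare the dispersion of two sequences of persistence diagrams $(\pd(\cX_t))_t$ and $(\pd(\cY_t))_t$. We are concerned with their test for independent copy (inco-)variances and with the functional central limit theorem (FCLT) behind it \cite[Theorems 1.4, 1.5 and 2.3]{KR}. Their test for Fr\'echet variances is not considered here. They assume
\begin{equation}\label{KR}
\sum_{m\ge1}m\,\E\big[d_H(\cX_0,\cX_0^{(m)})^{\varrho}\big]<\infty ,
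\end{equation}
with $\varrho=1-1/r$ for clouds of bounded size and $\varrho<1-d/r$ otherwise. We replace \eqref{KR} by conditions which are necessary as well as sufficient. For instance, it is enough that the expectation in \eqref{KR} be $O(1/m)$, and the exponent may be any number in $(0,\min\{2,4(1-d/r)\})$ when $2\le d<r$.

U-statistics of approximable sequences have been studied by Borovkova et al.\ \cite{BBD}, Dehling et al.\ \cite{DVWW} and Giraudo \cite{Gir}. The closest result is due to Hsing and Wu \cite[Theorem 3]{HW}. Their projective criterion covers summable $L^2$-approximation errors and is comparable to our condition (A1) below. It gives asymptotic normality of the full-sample statistic, centered at its expectation, with a finite limiting variance. Recent papers treat the FCLT for $\beta$-mixing data \cite{Gir26}, sequential degenerate statistics with trace class kernels \cite{BHT}, and Berry--Esseen bounds for Lipschitz kernels \cite{BE}. For ordinary partial sums, the FCLT under (A1) is known; see Peligrad and Utev \cite{PU}. Limit theorems for partial sums without a long-run variance go back to Ibragimov \cite{Ibr}, Merlev\`ede and Peligrad \cite{MP00,MP06} and Wu and Woodroofe \cite{WW}.

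The characterization needs three ingredients. First, we show that $W_r^2$ is H\"older continuous in the Hausdorff distance with exponent $\min\{1,2(1-d/r)\}$, and that this exponent is optimal. The stability theorem of Cohen-Steiner et al.\ \cite{CEHM}, as used in \cite{KR}, gives exponents below $1-d/r$. Second, we prove the FCLT of \cite{KR} with the weight $m^{-1/2}$ in place of $m$, and extend it to the boundary rates. Third, we construct point cloud processes for which the test fails as soon as our conditions are violated.

Some notation is used throughout. We write $\|\cdot\|_p$, $0<p\le\infty$, for the $L^p$-(quasi-)norm, $d_H$ for the Euclidean Hausdorff distance, $B$ for a standard Brownian motion and $C$ for constants which may change between lines. A \emph{Bernoulli shift} is a process $X_t=f(\eps_t,\eps_{t-1},\dots)$ with $f$ measurable and $(\eps_t)_t$ i.i.d. For $m\ge0$ we put
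\[
X_t^{(m)}=f(\eps_t,\dots,\eps_{t-m+1},\eps^{(t)}_{t-m},\eps^{(t)}_{t-m-1},\dots),
\]
where the sequences $\eps^{(t)}$, $t\in\mathbb Z$, are copies of $\eps$, independent of $\eps$ and of each other.

Section~\ref{S1} states the results on the test. Section~\ref{S2} contains the limit theory for U-statistics, and Section~\ref{S3} the remaining proofs.

\section{Tests for persistence diagrams}\label{S1}

Fix a bounded set $\fD\subset\R^d$ with nonempty interior, a degree $k\in\{0,\dots,d-1\}$ and $r\in[1,\infty)$. For a finite nonempty $x\subset\fD$, let $\pd(x)$ be the degree-$k$ diagram of the \v Cech filtration, indexed by the radius. The point of infinite persistence in degree $0$ is discarded. The Wasserstein distance $W_r$ and the bottleneck distance $W_\infty$ are based on the maximum norm of the plane. As in \cite{KR}, there are two choices for the space $\dN$ of point clouds. Each comes with an exponent $\kappa$.
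\begin{itemize}
\item[] \emph{Case (a):} $\dN$ consists of the clouds with at most $N_0$ points, where $N_0\ge k+2$. Put $\kappa=1$.
\item[] \emph{Case (b):} $\dN$ consists of all finite clouds, and $2\le d<r$. Put $\kappa=\min\{1,2(1-d/r)\}$.
\end{itemize}
For $p\in(0,\infty]$ and a positive nonincreasing sequence $\gamma=(\gamma_m)_{m\ge1}$, let $\cP(p,\gamma)$ be the class of $\dN$-valued Bernoulli shifts $\cX$ with
\[
\|d_H(\cX_0,\cX_0^{(m)})\|_p=O(\gamma_m).
\]
Let $h(x,y)=\frac12W_r^2(\pd(x),\pd(y))$ and $h_\cX(x)=\E[h(x,\cX_0)]$. The inco-variance is $\sigma^2_\cX=\E[h_\cX(\cX_0)]$. We call $\cX$ \emph{nondegenerate} if
\begin{equation}\label{ND}
\liminf_{n\to\infty}\ n^{-1/2}\,\E\Big|\sum_{i=1}^n\big(h_\cX(\cX_i)-\sigma_\cX^2\big)\Big|>0 .
\end{equation}
Under \eqref{KR} this means that the long-run variance of $(h_\cX(\cX_t))_t$ is positive. The test in \cite{KR} implicitly requires this for at least one sample.

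\subsection{The range of validity of the test for inco-variances}

We observe $\cX_1,\dots,\cX_m$ and $\cY_1,\dots,\cY_n$ from two independent processes. Limits are taken as $m,n\to\infty$ with $m/(m+n)\to\tau\in(0,1)$. With $D=\sigma_\cX^2-\sigma_\cY^2$ and $\Delta>0$, the hypotheses are $H_0\colon D^2\le\Delta$ and $H_1\colon D^2>\Delta$. For $s,t\in[0,1]$ let
\[
\wh\sigma^2_\cX(s,t)=\frac1{m(m-1)}\sum_{i\le ms}\ \sum_{j\le mt,\,j\ne i}h(\cX_i,\cX_j),
\]
and define $\wh\sigma_\cY^2(s,t)$ likewise. Put $\wh D(s,t)=\wh\sigma^2_\cX(s,t)-\wh\sigma^2_\cY(s,t)$, $\wh D=\wh D(1,1)$ and $G(s,t)=tB(s)+sB(t)$. Fix a probability measure $\nu$ on $[0,1]^2$ which charges $(0,1]^2\setminus\{(1,1)\}$, and set
\[
\wh V=\Big\{\int\big[\wh D^2(s,t)-(st\wh D)^2\big]^2d\nu\Big\}^{1/2},\qquad
V=\Big\{\int\big[st\,(G(s,t)-2stB(1))\big]^2d\nu\Big\}^{1/2}.
\]
We have $G(s,t)-2stB(1)=tB^\circ(s)+sB^\circ(t)$ for the bridge $B^\circ(s)=B(s)-sB(1)$. So $V$ is independent of $B(1)$, and $V>0$ a.s.\ by Fubini's theorem. Fix $\alpha\in(0,1/2)$ and let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $2B(1)/V$. The test of \cite{KR} rejects if $\wh D^2>\Delta+q_{1-\alpha}\wh V$. We call it \emph{valid on} $\cP(p,\gamma)$ if
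\begin{equation}\label{valid}
\lim\p\big(\wh D^2>\Delta+q_{1-\alpha}\wh V\big)=
\begin{cases}1,&D^2>\Delta,\\ \alpha,&D^2=\Delta,\\ 0,&D^2<\Delta\end{cases}
\end{equation}
for all $\Delta>0$, all sample sizes as above, and all independent $\cX,\cY\in\cP(p,\gamma)$ of which at least one is nondegenerate.

\begin{assumption}[$p,\gamma$]\label{A:main}
One of the following holds.
\begin{itemize}
\item[(1)] $p<2\kappa$ and $\gamma_m=O(m^{-1/p})$.
\item[(2)] $p>2\kappa$, $\kappa<1$ and $\gamma_m=O(m^{-1/(2\kappa)})$.
\item[(3)] $p>2\kappa$, $\kappa=1$ and $\gamma_m=o(m^{-1/2})$.
\item[(4)] $p=2\kappa$ and $\sum_m m^{-1/2}\gamma_m^\kappa<\infty$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{T:joint}
Let Assumption~\ref{A:main} hold and let $\cX,\cY\in\cP(p,\gamma)$ be independent. If one of them is nondegenerate, there are positive numbers $c_{m,n}\to0$ such that
\begin{equation}\label{joint}
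c_{m,n}^{-1}\big(\wh D^2-D^2,\ \wh V\big)\Rightarrow\big(4D\,B(1),\ 2|D|\,V\big).
\end{equation}
Under (4), with or without nondegeneracy, $\Gamma_\cX=\lim n^{-1}\operatorname{Var}(\sum_{i\le n}h_\cX(\cX_i))$ and the analogous limit $\Gamma_\cY$ exist, and
\[
\sqrt{m+n}\,\big(\wh D^2-D^2,\ \wh V\big)\Rightarrow\big(2\xi B(1),\ |\xi|V\big),\qquad
\xi=2D\sqrt{\Gamma_\cX/\tau+\Gamma_\cY/(1-\tau)} .
\]
\end{theorem}

The unknown factor $c_{m,n}$ cancels in the test. This leads to the main result.

\begin{theorem}\label{T:main}
Let $p\ne2\kappa$. The test is valid on $\cP(p,\gamma)$ if and only if Assumption~\ref{A:main} holds. For $p=2\kappa$, Assumption~\ref{A:main} is sufficient and $\gamma_m^\kappa=O(m^{-1/2})$ is necessary.
\end{theorem}

\begin{proof}
By \eqref{joint}, $\wh D^2\to D^2$ and $\wh V\to0$ in probability. This gives \eqref{valid} for $D^2\ne\Delta$. If $D^2=\Delta$, then $D\neq0$ and the rejection probability tends to $\p(4DB(1)>2|D|q_{1-\alpha}V)=\alpha$, because $B(1)$ is symmetric, atomless and independent of $V$. Necessity follows from Theorems~\ref{T:slow}(i) and \ref{T:boundary} below, since i.i.d.\ sequences belong to every $\cP(p,\gamma)$.
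\end{proof}

\begin{remark}
The last assertion of Theorem~\ref{T:joint} is the conclusion of \cite[Theorem 1.4]{KR}. Condition \eqref{KR} implies (4), for a suitable $\gamma$, by the Cauchy--Schwarz inequality and \eqref{mono} below. To measure the gain, suppose that $d_H(\cX_0,\cX_0^{(m)})\le Cm^{-a}$ a.s. This bound yields \eqref{KR} for $a>2r/(r-1)$ in Case (a) and for $a>2r/(r-d)$ in Case (b). The exact condition is $a>1/2$ in Case (a), and also in Case (b) when $r\ge2d$. In Case (b) with $r<2d$ it is $a\ge r/(4(r-d))$. For $d=2$ and $r=3$, the requirement $a>6$ becomes $a\ge3/4$. At the single value $p=2\kappa$ a logarithmic gap remains, which we do not close.
\end{remark}

\subsection{Failure outside this range}

\begin{theorem}\label{T:slow}
Suppose that $m^{1/\min\{p,2\kappa\}}\gamma_m$ is unbounded.
\begin{itemize}
\item[(i)] There are $\cX\in\cP(p,\gamma)$ and a nondegenerate i.i.d.\ sequence $\cY$ with $D\ne0$ such that, for $\Delta=D^2$ and $m=n$, the rejection probability has upper limit $1$.
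\item[(ii)] For every sequence of estimators $\widetilde\sigma_n^2=\widetilde\sigma_n^2(\cX_1,\dots,\cX_n)$ there is an $\cX\in\cP(p,\gamma)$ for which $\sqrt n(\widetilde\sigma_n^2-\sigma_\cX^2)$ is not tight.
\end{itemize}
\end{theorem}

For $\kappa=1$ the test fails already at the rate $m^{-1/2}$.

\begin{theorem}\label{T:boundary}
Let $\kappa=1$ and $\limsup_m\sqrt m\,\gamma_m>0$. There are $\cX\in\cP(\infty,\gamma)$ and a nondegenerate i.i.d.\ sequence $\cY$ with $D\ne0$ such that, for $\Delta=D^2$ and $m=n$, the upper limit of the rejection probability exceeds $\alpha$.
\end{theorem}

\section{Mathematical background: two-parameter limit theorems for U-statistics}\label{S2}

Let $X$ be a Bernoulli shift in a measurable space $M$ with a measurable pseudometric $\rho$. Let $h\colon M\times M\to\R$ be measurable and symmetric, with
\[
|h(x,y)-h(x',y)|\le\rho(x,x')\qquad\text{for all }x,x',y\in M.
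\]
A $\varrho$-H\"older kernel on a metric space $(M,d)$ corresponds to $\rho=Cd^\varrho$. Put
\[
\delta_q(m)=\sup_{l\ge m}\|\rho(X_0,X_0^{(l)})\|_q,\qquad m\ge0,\ q\ge1.
\]
The supremum costs little, since
\begin{equation}\label{mono}
\delta_q(m)\le2\|\rho(X_0,X_0^{(m)})\|_q .
\end{equation}
Indeed, let $\widetilde X$ be built like $X_0^{(m)}$ from a further independent copy of $\eps$. For $l\ge m$, both $(X_0,\widetilde X)$ and $(X_0^{(l)},\widetilde X)$ have the law of $(X_0,X_0^{(m)})$.

\begin{assumption}\label{A:U}
One of the following holds.
\begin{itemize}
\item[(A1)] $\delta_2(0)<\infty$ and $\sum_{m\ge1}m^{-1/2}\delta_2(m)<\infty$.
\item[(A2)] For some $q\in(2,\infty)$, $\delta_q(0)<\infty$ and $\delta_q(m)=o(m^{-1/2})$.
\item[(A3)] $\rho$ is bounded and $\delta_q(m)=O(m^{-1/q})$ for some $q\in(1,2)$.
\end{itemize}
\end{assumption}

Conditions (A1) and (A2) each imply $\delta_2(m)=o(m^{-1/2})$, and (A3) implies $\delta_2(m)=O(m^{-1/2})$. We use the Hoeffding decomposition
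\[
\theta=\E[h(X_0,X_0^{(0)})],\quad h_1(x)=\E[h(x,X_0)]-\theta,\quad h_2(x,y)=h(x,y)-\theta-h_1(x)-h_1(y).
\]
Let $Z_t=h_1(X_t)$, $S_n=Z_1+\dots+Z_n$ and $S_n^*=\max_{a\le n}|S_a|$. In accordance with \eqref{ND}, $X$ is nondegenerate if $\liminf n^{-1/2}\E|S_n|>0$. Define
\[
U_n(s,t)=\frac1{n(n-1)}\sum_{i\le ns}\ \sum_{j\le nt,\,j\ne i}h(X_i,X_j),\qquad
R_n=\max_{a,a'\le n}\Big|\sum_{i\le a}\ \sum_{j\le a',\,j\ne i}h_2(X_i,X_j)\Big|.
\]

\begin{theorem}[FCLT for $U_n$]\label{T:U}
Let Assumption~\ref{A:U} hold. Then $\sup_{s,t}|U_n(s,t)-st\theta|\to0$ in probability. Moreover, there are numbers $0\le v_n=o(n)$ with the following properties.
\begin{itemize}
\item[(i)] Suppose that along a subsequence $\inf b_n>0$ and $v_n/b_n^2\to\lambda<\infty$. Then, along this subsequence,
\[
\Big(\frac{\sqrt n}{b_n}\big(U_n(s,t)-st\theta\big)\Big)_{s,t}\Rightarrow\sqrt\lambda\,G
\]
in $L^2(\mu)$ for every finite Borel measure $\mu$ on $[0,1]^2$. Under (A1) or (A2) the convergence also holds in the Skorokhod space $D([0,1]^2)$.
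\item[(ii)] If $X$ is nondegenerate, then $\liminf v_n>0$.
\item[(iii)] Under (A1), $v_n$ and $\E[S_n^2]/n$ converge to the same finite limit $\Gamma$.
\end{itemize}
\end{theorem}

Under (A1), the choice $b_n=1$ gives the conclusion of \cite[Theorem 2.3]{KR}, which was proved there under $\sum_m m\,\delta_q(m)<\infty$ for some $q\ge2$.

\begin{proof}
For $a=\fl{ns}$ and $a'=\fl{nt}$, the double sum in $U_n(s,t)$ differs by at most $R_n$ from $(aa'-a\wedge a')\theta+a'S_a+aS_{a'}-2S_{a\wedge a'}$. Hence
\begin{equation}\label{hoeff}
\sup_{s,t}\Big|U_n(s,t)-st\theta-\frac{tS_{\fl{ns}}+sS_{\fl{nt}}}n\Big|\le C\Big(\frac{|\theta|}n+\frac{S_n^*+R_n}{n^2}\Big).
\end{equation}
The ergodic theorem gives $S_n^*=o(n)$ a.s. Theorem~\ref{T:max} below gives $R_n=o_\p(n^{3/2})$. To see this, take $q=2$ and $\ell\in(n/2,n]$ under (A1) or (A2), and take $\ell$ of order $n^{(2+q)/4}$ under (A3). So the right side of \eqref{hoeff} is $o_\p(n^{-1/2})$. The map $x\mapsto(tx(s)+sx(t))_{s,t}$ from $D[0,1]$ to $D([0,1]^2)$ or to $L^2(\mu)$ is continuous at continuous $x$. All assertions now follow from Theorem~\ref{T:lin}.
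\end{proof}

The two results just used are proved in Section~\ref{S33}.

\begin{theorem}[Linear part]\label{T:lin}
Under Assumption~\ref{A:U} there are $0\le v_n=o(n)$ satisfying (ii) and (iii) above such that, in the situation of (i),
\[
\frac{S_{\fl{n\cdot}}}{b_n\sqrt n}=Y_n+Y_n',\qquad Y_n\Rightarrow\sqrt\lambda B\ \text{ in }D[0,1],
\]
where $\int(Y_n')^2d\mu\to0$ in probability for every finite Borel measure $\mu$ on $[0,1]$. Under (A1) or (A2) one may take $Y_n'=0$.
\end{theorem}

\begin{theorem}[Degenerate part]\label{T:max}
Let $\delta_2(0)<\infty$. For $q\in[1,2]$ and every power of two $\ell\le n$,
\[
\|R_n\|_q\le Cn\sum_{m=0}^{\ell}\delta_2(m)+4n^2\delta_q(\ell),
\]
where $C$ is an absolute constant.
\end{theorem}

\section{Mathematical details}\label{S3}

We use the inequalities of Doob, von Bahr--Esseen, Rosenthal and Burkholder in their standard forms. We also use Donsker's theorem for row-wise i.i.d.\ arrays under Lindeberg's condition, and for stationary ergodic square integrable martingale differences; see \cite{Bil,HH}. The geometric Lemmas~\ref{L:holder} and \ref{L:lower} are proved in Section~\ref{S34}.

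\subsection{Limit theorems for the two-sample test}

\begin{proof}[Proof of Theorem~\ref{T:joint}]
\emph{Step 1.} We verify Assumption~\ref{A:U} on $M=\dN$ for
\begin{equation}\label{rho}
\rho(x,x')=\sup_{y\in\dN}|h(x,y)-h(x',y)|.
\end{equation}
By Lemma~\ref{L:holder}, $\rho$ is a bounded, $d_H$-continuous pseudometric with $\rho\le L_hd_H^\kappa$. So (4) gives (A1), and (3) gives (A2) with $q=\min\{p,3\}$. Under (1), choose $q\in(1,2)$ with $q\kappa\ge p$. Then $\rho^q\le Cd_H^p$, which gives (A3).

Under (2), the variables $\sqrt m\,\rho(\cX_0,\cX_0^{(m)})$ are bounded in $L^{p/\kappa}$. By \eqref{local} they are at most
\[
C\big(\#\pd(\cX_0)+\#\pd(\cX_0^{(m)})\big)^{1/r}\cdot\sqrt m\,d_H(\cX_0,\cX_0^{(m)}).
\]
The first factor is tight. The second tends to zero in probability, because $\kappa<1$. Hence the variables tend to zero in $L^q$ for $2<q<p/\kappa$, and (A2) holds.

\emph{Step 2.} Let $v_m^\cX$ and $v_n^\cY$ come from Theorem~\ref{T:U}, and put
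\[
c=c_{m,n}=(v_m^\cX/m+v_n^\cY/n)^{1/2}.
\]
Then $c\to0$. By nondegeneracy, $b=c\sqrt m$ and $b'=c\sqrt n$ are eventually bounded away from zero. Also $v_m^\cX/b^2+v_n^\cY/b'^2=1$. Every subsequence has a further subsequence along which the first ratio tends to some $\lambda\in[0,1]$.

Let $\cE(s,t)=\wh D(s,t)-stD$, and let $\mu$ be $\nu$ plus a unit mass at $(1,1)$. Along the further subsequence, $\cE/c$ converges in law in $L^2(\mu)$ to $\sqrt\lambda G_1-\sqrt{1-\lambda}\,G_2$, where $G_1,G_2$ are independent copies of $G$. This limit has the law of $G$ for every $\lambda$. Hence $\cE/c\Rightarrow G$ along the whole sequence.

\emph{Step 3.} We have
\[
\wh D^2(s,t)-(stD)^2=2stD\,\cE(s,t)+\cE^2(s,t),
\]
and $\|\cE^2\|_{L^2(\mu)}\le\sup|\cE|\cdot\|\cE\|_{L^2(\mu)}=o_\p(c)$. Evaluation at $(1,1)$ and the $L^2(\nu)$-norm are continuous on $L^2(\mu)$, and $G(1,1)=2B(1)$. So the continuous mapping theorem yields \eqref{joint}.

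Under (4), take $c=(m+n)^{-1/2}$ instead. Theorem~\ref{T:U}(i) and (iii) give $\cE/c\Rightarrow(\Gamma_\cX/\tau+\Gamma_\cY/(1-\tau))^{1/2}G$, and the same argument applies.
\end{proof}

\subsection{Counterexamples}

\begin{proof}[Proof of Theorem~\ref{T:slow}]
We build in rare, long episodes. They shift the inco-variance, but are usually absent from samples of certain sizes.

\emph{Step 1: parameters.} Let $H=\sup h$. Take $L_h$ from Lemma~\ref{L:holder} and $O,c_0,e_0,Q_e^0,Q_e^1$ from Lemma~\ref{L:lower}. Choose $\vartheta\in(0,1/2]$ so small that
\begin{equation}\label{theta}
(1-\vartheta)c_0-\vartheta L_h\ge c_0/2,\qquad 2\vartheta H<\tfrac49h(Q^1_{e_0},O).
\end{equation}
Put $\lambda_0=1-\vartheta$ and $\lambda_j=\vartheta2^{-j}$ for $j\ge1$. Starting from $L_0=n_0=1$, choose recursively integers $L_j>L_{j-1}$ and numbers $0<\pi_j\le1/(jn_{j-1})$ and $0<e_j\le e_0$ with
\begin{equation}\label{choice}
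\pi_j^{1/p}e_j\le\gamma_{L_j},\qquad\lambda_j^2L_j\pi_je_j^{2\kappa}\ge j^3L_{j-1},
\end{equation}
and set $n_j=\lceil L_j/(j\pi_j)\rceil$. This is possible. For $p\ge2\kappa$ take $\pi_j=1/(jn_{j-1})$ and $e_j=\min\{e_0,\gamma_{L_j}\}$. For $p<2\kappa$ take $e_j=e_0$ and $\pi_j=\min\{1/(jn_{j-1}),\gamma_{L_j}^p\}$. In both cases $L_j\pi_je_j^{2\kappa}$ is unbounded as a function of $L_j$, by hypothesis. Note that $n_j\ge L_jn_{j-1}\ge2L_{j-1}$.

\emph{Step 2: the processes.} The innovation $\eps_t=(J_t,\eta_t^1,\eta_t^2,\dots)$ has independent components, with $\p(J_t=j)=\lambda_j$ and $\eta_t^j\sim\mathrm{Bernoulli}(\pi_j/L_j)$. Let $\zeta_t^j=\max_{0\le l<L_j}\eta^j_{t-l}$, so that $\pi_j/2\le\p(\zeta_t^j=1)\le\pi_j$. For $\omega\in\{0,1\}^{\mathbb N}$ define
\[
\cX_t^\omega=O\ \text{ if }J_t=0,\qquad\cX_t^\omega=Q_{e_j}^{\omega_j\zeta_t^j}\ \text{ if }J_t=j\ge1.
\]
For $m\ge1$, the approximation of order $m$ leaves $J_0$ and all $\zeta_0^j$ with $L_j\le m$ unchanged. So the $p$-th moment of the Hausdorff error is at most $\sum_{j:L_j>m}2\lambda_j\pi_je_j^p\le\gamma_m^p$. For $p=\infty$ the error is at most $\sup_{j:L_j>m}e_j\le\gamma_m$. Thus $\cX^\omega\in\cP(p,\gamma)$.

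Write $P_\omega$ for the law of $\cX_0^\omega$ and $\sigma^2(\omega)$ for its inco-variance. Suppose $\omega\ge\omega'$ coordinatewise. By the symmetry of $h$,
\[
\sigma^2(\omega)-\sigma^2(\omega')=\sum_{i:\,\omega_i>\omega_i'}\lambda_i\,\p(\zeta_0^i=1)\int\big[h(Q^1_{e_i},y)-h(Q^0_{e_i},y)\big](P_\omega+P_{\omega'})(dy).
\]
The integrand is at least $c_0e_i^\kappa$ at $y=O$ and at least $-L_he_i^\kappa$ elsewhere. By \eqref{theta}, the integral is at least $c_0e_i^\kappa$. Hence, if in addition $\omega_j>\omega_j'$,
\begin{equation}\label{gap}
\sigma^2(\omega)-\sigma^2(\omega')\ge g_j:=\tfrac12c_0\lambda_j\pi_je_j^\kappa\ge\tfrac12c_0\,j\sqrt{L_{j-1}/n_j},
\end{equation}
where the last step uses \eqref{choice}. On the other hand, if $\omega$ and $\omega'$ agree in their first $j-1$ coordinates, then
\begin{equation}\label{couple}
\p\big(\cX_t^\omega\ne\cX_t^{\omega'}\text{ for some }1\le t\le n_j\big)\le(n_j+L_j-1)\frac{\pi_j}{L_j}+n_j\sum_{i>j}\lambda_i\pi_i\le\frac3j .
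\end{equation}

\emph{Step 3: proof of (i).} Let $\cX=\cX^\omega$ with $\omega=(1,1,\dots)$. Let $\cY_t$ be i.i.d., equal to $Q^1_{e_0}$ with probability $1/3$ and to $O$ otherwise. Then $h_\cY(\cY_0)$ is not constant, so $\cY$ is nondegenerate. Moreover $\sigma_\cX^2\le2\vartheta H<\sigma_\cY^2$ by \eqref{theta}, so $D<0$.

Let $\omega^j$ consist of $j-1$ ones followed by zeros, and put $\bar g_j=\sigma^2(\omega)-\sigma^2(\omega^j)\ge g_j$. The variable $\cX_t^{\omega^j}$ is a function of $L_{j-1}$ consecutive innovations. For the pseudometric \eqref{rho}, its coefficients $\delta_2(m)$ are at most $H$ and vanish for $m\ge L_{j-1}$. By \eqref{hoeff}, Theorem~\ref{T:max} and \eqref{mdep} below, its U-process satisfies
\[
\E\sup_{s,t}|U_{n_j}(s,t)-st\,\sigma^2(\omega^j)|\le C\sqrt{L_{j-1}/n_j}=o(\bar g_j),
\]
with $C$ independent of $j$. The same bound holds for $\cY$. In view of \eqref{couple}, for $m=n=n_j$,
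\[
\sup_{s,t}|\wh D(s,t)-st(D-\bar g_j)|=o_\p(\bar g_j).
\]
All quantities involved are bounded. Therefore $\wh V=o_\p(\bar g_j)$ and $\wh D^2-D^2\ge2|D|\bar g_j-o_\p(\bar g_j)$. The rejection probability tends to $1$ along $(n_j)$.

\emph{Step 4: proof of (ii).} We use Le Cam's two-point argument in each coordinate. Let $\psi_j(\omega)$ be the probability that $|\widetilde\sigma^2_{n_j}-\sigma^2(\omega)|\ge g_j/2$ for data from $\cX^\omega$. If $\omega$ and $\omega'$ differ exactly in coordinate $j$, then \eqref{gap} and \eqref{couple} give $\psi_j(\omega)+\psi_j(\omega')\ge1-3/j$. So the mean of $\psi_j$ under fair coin tossing is at least $(1-3/j)/2$. By the reverse Fatou lemma, $\limsup_j\psi_j(\omega)\ge1/2$ for some $\omega$. Since $\sqrt{n_j}\,g_j\to\infty$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:boundary}]
\emph{Step 1: the processes.} We use the clouds $\Sigma_z$ of Section~\ref{S34}. By \eqref{simplex} we can fix $z_0>0$ and a small $\lambda>0$ such that $\Sigma_z\subset\fD$ and $h(\Sigma_z,\Sigma_{z'})=(z-z')^2/2$ whenever $z,z'\in[z_0-2\lambda,z_0+2\lambda]$. Choose integers $L_1\ge4$ and $L_{j+1}\ge4^jL_j$ with $\inf_j\sqrt{L_j}\,\gamma_{2L_j}>0$. Let $\eta_t^j$ be uniform on $[0,1]$ and let $\chi_t$ be symmetric signs, all independent. Put
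\[
\zeta_t^j=\Big(\max_{0\le l<L_j}\eta^j_{t-l}\Big)^{L_j},\qquad u_t^j=\zeta_t^j-\zeta^j_{t-L_j},\qquad u_t=\sum_{j\ge1}L_j^{-1/2}u_t^j\in[-1,1].
\]
Each $u_t^j$ is the difference of two independent uniform variables. Let $y_t=\lambda\chi_t\sqrt{2+u_t}$ and $\cX_t=\Sigma_{z_0+y_t}$. For $m\ge1$,
\[
d_H(\cX_0,\cX_0^{(m)})\le C\sum_{j:\,2L_j>m}L_j^{-1/2}\le C\gamma_m ,
\]
so $\cX\in\cP(\infty,\gamma)$. We have $\sigma_\cX^2=2\lambda^2$, $Z_t=\lambda^2u_t/2$ and $h_2(\cX_i,\cX_j)=-y_iy_j$. Given $(u_t)_t$, the $y_t$ are independent, centered and bounded. Hence $R_n=O_\p(n)$.

Let $\cY_t$ be i.i.d., equal to $\Sigma_{z_0+\lambda'}$ with probability $1/3$ and to $\Sigma_{z_0}$ otherwise, where $0<\lambda'\le\lambda$. This sequence is nondegenerate, and $\lambda^2\le D\le2\lambda^2$. By scaling and Theorem~\ref{T:U}, $\sqrt n\sup_{s,t}|\wh\sigma_\cY^2(s,t)-st\sigma_\cY^2|=\lambda'^2\,\Xi_n$, where $(\Xi_n)$ is tight and does not depend on $\lambda'$.

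\emph{Step 2: the rejection probability.} Fix $\epsilon>0$ with $1/2-5\epsilon>\alpha$, take $m=n=\fl{\epsilon L_j}$ and let $j\to\infty$. By telescoping, $|\sum_{t=1}^a u_t^i|\le\min\{a,L_i\}$. So the indices $i\ne j$ contribute at most
\[
\sum_{i<j}\sqrt{L_i}+n\sum_{i>j}L_i^{-1/2}=o(\sqrt n)
\]
to the first $n$ partial sums of $(u_t)_t$. Next, $\p(\zeta_t^j\ne\zeta_{t-1}^j)=2/(L_j+1)$, so $u_1^j=\dots=u_n^j$ with probability at least $1-4\epsilon$. On this event \eqref{hoeff} gives, uniformly in $s,t$,
\[
\sqrt n\big(\wh\sigma_\cX^2(s,t)-st\sigma_\cX^2\big)=st\,\lambda^2\sqrt\epsilon\,u_1^j+o_\p(1).
\]
The normalizer $\wh V$ vanishes when $\wh D(s,t)$ is a multiple of $st$. Hence, on the same event,
\[
\sqrt n\big(\wh D^2-D^2-q_{1-\alpha}\wh V\big)\ge2D\lambda^2\sqrt\epsilon\,u_1^j-C\lambda'^2\,\Xi_n-o_\p(1),
\]
with $C$ independent of $\lambda'$. The law of $u_1^j$ is symmetric, atomless and independent of $j$. For small $\lambda'$, the lower limit in $j$ of the rejection probability is therefore at least $1/2-5\epsilon$.
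\end{proof}

\subsection{Limit theorems for U-statistics}\label{S33}

The next proof combines telescoping over finitely dependent approximations, used for U-statistics by Giraudo \cite{Gir}, with the random splitting familiar from decoupling \cite{dPG}.

\begin{proof}[Proof of Theorem~\ref{T:max}]
\emph{Step 1.} Let $1\le m\le n$. Let $\xi_i$ be a fixed function of $(\eps_{i-m+1},\dots,\eps_i)$ and $(\eps^{(i)}_{i-l})_{l\ge0}$. Let $g$ be a symmetric kernel with $\E[g(x,\xi_1)]=0$ for all $x$. Suppose that $\|g(\xi,\xi')\|_2\le K$ for every coupling $(\xi,\xi')$ of two copies of $\xi_1$. We claim that
\begin{equation}\label{deg}
\Big\|\max_{a,a'\le n}\Big|\sum_{i\le a}\ \sum_{j\le a',\,j\ne i}g(\xi_i,\xi_j)\Big|\Big\|_2\le131\,nmK .
\end{equation}
Write $[i]=\lceil i/m\rceil$. The pairs with $|[i]-[j]|\le1$ contribute at most $3nmK$. For the others, take fair coins $\zeta_0,\zeta_1,\dots$, independent of each other and of the data, and put
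\[
I_c=\{1\le i\le n:\ \zeta_{[i]-1}=\zeta_{[i]}=c\},\qquad c=0,1.
\]
Then $\p(i\in I_0,\,j\in I_1)$ equals $1/16$ if $|[i]-[j]|\ge2$, and $0$ otherwise. So the remaining sum is $16$ times the average over $\zeta$ of the sum restricted to $I_0\times I_1$.

Fix $\zeta$, and split $I_0$ and $I_1$ into residue classes modulo $m$. For classes $I\subset I_0$ and $J\subset I_1$, the variables $\xi_i$, $i\in I\cup J$, use disjoint innovations and are independent. Let $A(a,a')$ be the sum of $g(\xi_i,\xi_j)$ over $i\in I$, $j\in J$ with $i\le a$, $j\le a'$. Given $(\xi_j)_{j\in J}$, it is a martingale in $a$, so $\max_{a'}|A(a,a')|$ is a submartingale. Likewise $A(n,\cdot)$ is a martingale. Two applications of Doob's inequality and the orthogonality of the summands give
\[
\big\|\max_{a,a'}|A(a,a')|\big\|_2\le4\|A(n,n)\|_2\le4\lceil n/m\rceil K\le8nK/m .
\]
There are at most $m^2$ pairs $(I,J)$, and \eqref{deg} follows.

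\emph{Step 2.} Put $H_{ij}^{m}=h_2(X_i^{(m)},X_j^{(m)})$ and write
\[
h_2(X_i,X_j)=H_{ij}^1+\sum_{m=2,4,\dots,\ell}\big(H_{ij}^m-H_{ij}^{m/2}\big)+\big(h_2(X_i,X_j)-H_{ij}^\ell\big),
\]
where $m$ runs through powers of two. The kernel $h_2$ is $2$-Lipschitz in each argument and $\E[h_2(X_0,y)]=0$. In particular $|h_2(x,y)|\le2\E[\rho(x,X_0)]$. Hence \eqref{deg} applies to the first term with $m=1$ and $K=2\delta_2(0)$. It applies to the term with index $m$, taking $\xi_i=(X_i^{(m)},X_i^{(m/2)})$ and $K=8\delta_2(m/2)$. The last term has $L^q$-norm at most $4\delta_q(\ell)$ for each pair $(i,j)$. Finally, $m\,\delta_2(m/2)\le4\sum_{m/4<l\le m/2}\delta_2(l)$. Summing these bounds proves the theorem.
\end{proof}

We turn to the linear part. Let $\cF_t=\sigma(\eps_j:j\le t)$ and $Z_t^{[m]}=\E[Z_t\mid\eps_{t-m+1},\dots,\eps_t]$. Since $Z_t^{[m]}=\E[h_1(X_t^{(m)})\mid\cF_t]$, we have
\[
\|\E[Z_t\mid\cF_{t-m}]\|_q\le\|Z_t-Z_t^{[m]}\|_q\le\delta_q(m).
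\]
Define
\[
T_\ell=\E[S_\ell\mid\eps_1,\dots,\eps_\ell]=\sum_{t=1}^\ell Z_t^{[t]},\qquad w(\ell)=\frac{\|T_\ell\|_2}{\sqrt\ell},\qquad\Lambda_q(\ell)=\sum_{m=1}^\ell\delta_q(m).
\]
Then $\|S_\ell-T_\ell\|_q\le\Lambda_q(\ell)$. Let $T_{\ell,i}$ be the shift of $T_\ell$ by $(i-1)\ell$ time steps. The variables $T_{\ell,1},T_{\ell,2},\dots$ are centered and i.i.d.

\begin{lemma}\label{L:block}
For $q\in(1,2]$ and a power of two $\ell\le n$,
\begin{equation}\label{block}
\Big\|\max_{a\le n/\ell}\Big|S_{a\ell}-\sum_{i\le a}T_{\ell,i}\Big|\Big\|_q\le C_q\sum_{m=2^j\in[\ell,n]}n^{1/q}m^{1-1/q}\delta_q(m)+C\sqrt{n/\ell}\,\Lambda_2(\ell).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_t$ be a fixed centered function of $\eps_{t-m+1},\dots,\eps_t$, where $m\le n$. Splitting into residue classes modulo $m$ and using the inequalities of Doob and von Bahr--Esseen, we get
\begin{equation}\label{mdep}
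\Big\|\max_{a\le n}\Big|\sum_{t=1}^a\xi_t\Big|\Big\|_q\le C_q\,m\,(n/m)^{1/q}\|\xi_0\|_q .
\end{equation}
Let $m^*$ be the largest power of two not exceeding $n$. Apply \eqref{mdep} to $Z^{[2m]}-Z^{[m]}$ for the powers of two $m\in[\ell,m^*)$. Bound the contribution of $Z-Z^{[m^*]}$ by $n\delta_q(m^*)$. This replaces $Z$ by $Z^{[\ell]}$ at the cost of the first term in \eqref{block}.

The variables $\sum_{(i-1)\ell<t\le i\ell}Z_t^{[\ell]}-T_{\ell,i}$ are centered and $1$-dependent, with $L^2$-norm at most $\Lambda_2(\ell)$. Doob's inequality, applied to even and odd $i$ separately, gives the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lin}]
\emph{Step 1: a criterion.} Except in Step 5, we choose powers of two $\ell=\ell_n\to\infty$ with $\ell_n=o(n)$, and put $v_n=w(\ell_n)^2$. Then $v_n\le\ell_n\E[Z_0^2]=o(n)$. Let $\Theta_\ell=S_\ell^*+|T_\ell|$. We will check that
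\begin{itemize}
\item[(I)] the right side of \eqref{block} is $o(b_n\sqrt n)$ for some $q\in(1,2]$;
\item[(II)] $(\ell b_n^2)^{-1}\E\big[\Theta_\ell^2\,\mathbf 1\{\Theta_\ell>\epsilon b_n\sqrt n\}\big]\to0$ for every $\epsilon>0$.
\end{itemize}
By (II) and a union bound, the largest oscillation of $S$ within one of the first $\lceil n/\ell\rceil$ blocks of length $\ell$ is $o_\p(b_n\sqrt n)$. By (I), we may then replace $S_{\fl{ns}}$ by $\sum_{i\le ns/\ell}T_{\ell,i}$, uniformly in $s$. Condition (II) implies Lindeberg's condition for this array, whose normalized total variance tends to $\lambda$. So $S_{\fl{n\cdot}}/(b_n\sqrt n)\Rightarrow\sqrt\lambda B$; for $\lambda=0$ use Doob's inequality.

Under (A1) or (A2) we have $\Lambda_2(\ell)=o(\sqrt\ell)$. Thus $w(\ell)\ge\ell^{-1/2}\E|S_\ell|-o(1)$, which gives property (ii).

\emph{Step 2: condition (A1).} For $q=2$ the right side of \eqref{block} is at most $\epsilon(\ell)\sqrt n$, where $\epsilon(\ell)\to0$ as $\ell\to\infty$. This gives (I). It also shows that the upper and lower limits of $\|S_n\|_2/\sqrt n$ lie within $\epsilon(\ell)$ of $w(\ell)$, which gives (iii). For (II), let $\ell_n$ grow so slowly that $\E[\Theta_{\ell_n}^2\mathbf 1\{\Theta_{\ell_n}>n^{1/4}\}]\to0$.

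\emph{Step 3: condition (A2).} Choose $\ell_n\ge\sqrt n$ with $n/\ell_n\to\infty$ so slowly that
\[
\log(n/\ell_n)\sup_{m\ge\sqrt n}\sqrt m\,\delta_2(m)\to0 .
\]
Then (I) holds with exponent $2$. For (II) we adapt the doubling argument of Ibragimov \cite{Ibr}. Let $q>2$ be as in (A2) and let $K$ be a power of two. Split $\{1,\dots,K\ell\}$ into $K$ blocks and replace each block sum by $T_{\ell,i}$. The inequalities of Doob and Rosenthal, together with $\|T_\ell\|_q\le\|S_\ell^*\|_q$, give
\[
\|S^*_{K\ell}\|_q\le C_q\sqrt{K\ell}\,w(\ell)+(C_q+1)K^{1/q}\|S_\ell^*\|_q+K\Lambda_q(\ell).
\]
Here the extra $K^{1/q}\|S_\ell^*\|_q$ accounts for the oscillations within blocks. The same replacement shows that
\[
|w(K\ell)-w(\ell)|\le\frac{\Lambda_2(K\ell)+K\Lambda_2(\ell)}{\sqrt{K\ell}}\to0\qquad(\ell\to\infty).
\]
Fix $K$ with $(C_q+1)K^{1/q-1/2}\le1/4$, and put $u(\ell)=\|S_\ell^*\|_q/(\sqrt\ell\,(1+w(\ell)))$. Since $\Lambda_q(\ell)=o(\sqrt\ell)$, we obtain $u(K\ell)\le u(\ell)/2+C$ for large $\ell$. So $u$ is bounded on the powers of two. As $(1+w(\ell_n))/b_n$ is bounded, the expression in (II) is $O((\ell_n/n)^{q/2-1})$ and tends to zero.

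\emph{Step 4: condition (A3) with $w(2^j)\to\infty$.} Take $\ell_n\in(\sqrt n/2,\sqrt n]$. Then $v_n\to\infty$, so (ii) holds and $b_n\to\infty$. For the exponent $q<2$ from (A3), the right side of \eqref{block} is
\[
O(n^{1/q}\ell_n^{1-2/q})+O(\sqrt n)=O(\sqrt n).
\]
This gives (I). Since $Z_0$ is bounded, $\Theta_{\ell_n}\le C\sqrt n$, which gives (II).

\emph{Step 5: condition (A3) with $\liminf_jw(2^j)<\infty$.} As $\Lambda_2(\ell)=O(\sqrt\ell)$, we now have $\liminf_n\|S_n\|_2/\sqrt n<\infty$. We construct a martingale approximation in $L^q$ and show afterwards that it is square integrable. This device comes from Gordin's $L^1$ theorem; see \cite{EJ}.

Let $\Pi_n=\E[\,\cdot\mid\cF_n]-\E[\,\cdot\mid\cF_0]$. For $1\le u\le n$ and $i\ge1$, stationarity gives $\|\Pi_nZ_{in+u}\|_q=\|d_i\|_q$, where
\[
d_i=\E[Z_u\mid\cF_{(1-i)n}]-\E[Z_u\mid\cF_{-in}].
\]
Read in reverse order, the $d_i$ are martingale differences. Since $1<q<2$, the reverse Minkowski inequality and Burkholder's inequality give $(\sum\|d_i\|_q^2)^{1/2}\le\|(\sum d_i^2)^{1/2}\|_q\le C\|\sum d_i\|_q$. Hence, by the Cauchy--Schwarz inequality and telescoping,
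\[
\sum_{I\le i<2I}\|d_i\|_q\le C\sqrt I\,\delta_q(u+(I-1)n).
\]
Sum over $I=1,2,4,\dots$ and over $u$. As $1/q>1/2$, this yields $\sum_{t>n}\|\Pi_nZ_t\|_q\le Cn^{1-1/q}$.

Thus $M_n=\sum_{t\ge1}\Pi_nZ_t$ converges in $L^q$. It is a martingale with the stationary ergodic differences $\sum_{t\ge n}(\E[Z_t\mid\cF_n]-\E[Z_t\mid\cF_{n-1}])$. From $S_n-M_n=\E[S_n\mid\cF_0]-\sum_{t>n}\Pi_nZ_t$ we get
\begin{equation}\label{mart}
\|S_n-M_n\|_q\le Cn^{1-1/q}=o(\sqrt n).
\end{equation}
So $\liminf\|M_n\|_q/\sqrt n<\infty$. By the ergodic theorem, $n^{-1}\sum_{t=1}^n(M_t-M_{t-1})^2\to\E[M_1^2]\in[0,\infty]$ a.s. Burkholder's inequality and Fatou's lemma show that this limit is finite.

Put $v_n=\E[M_1^2]$ and $Y_n=M_{\fl{n\cdot}}/(b_n\sqrt n)$. Then $Y_n\Rightarrow\sqrt\lambda B$. By \eqref{mart}, $n^{-1/2}\E|S_n|\le\sqrt{v_n}+o(1)$, which gives (ii). Finally, $\max_{a\le n}|S_a-M_a|=o(n)$ a.s.\ by the ergodic theorem. Hence, by \eqref{mart},
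\begin{align*}
\int(S_{\fl{ns}}-M_{\fl{ns}})^2\mu(ds)&\le\max_{a\le n}|S_a-M_a|^{2-q}\int|S_{\fl{ns}}-M_{\fl{ns}}|^q\mu(ds)\\
&=o_\p(n^{2-q})\,O_\p(n^{q-1})=o_\p(n).
\end{align*}
This is the required bound for $Y_n'$.
\end{proof}

\subsection{Auxiliary results}\label{S34}

Let $Q$ be a closed cube containing a cloud $x$. Projection onto $Q$ does not increase distances to the points of $x$. So the \v Cech complex at radius $a$ is the nerve of the convex sets $\{y\in Q:\|y-z\|_2\le a\}$, $z\in x$. By the functorial nerve theorem \cite{BKRR}, $\pd(x)$ is the sublevel set diagram of the $1$-Lipschitz function $\operatorname{dist}(\cdot,x)$ on $Q$.

The stability theorem \cite{CEH} bounds the bottleneck distance between the diagrams of two continuous tame functions on $Q$ by their uniform distance. Taking $Q\supset\fD$ gives
\begin{equation}\label{stab}
W_\infty(\pd(x),\pd(x'))\le d_H(x,x').
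\end{equation}
Write $|u|$ for the distance of $u\in\R^2$ from the diagonal in the maximum norm. The following count, with its proof, is from \cite{CEHM}:
\begin{equation}\label{count}
\#\{u\in\pd(x):|u|>t\}\le Ct^{-d}\qquad\text{for all }t>0\text{ and all finite }x\subset\fD .
\end{equation}
For $t\le\operatorname{diam}Q$, triangulate $Q$ with at most $Ct^{-d}$ simplices of diameter at most $t$. The piecewise linear interpolant of $\operatorname{dist}(\cdot,x)$ is uniformly $t$-close to it, and its diagram has at most $Ct^{-d}$ points. By stability, the points with $|u|>t$ are matched to distinct points among these. For $t>\operatorname{diam}Q$ the count is zero.

\begin{lemma}\label{L:holder}
In Cases (a) and (b), $h$ is bounded, and there is a constant $L_h$ such that
\[
|h(x,y)-h(x',y)|\le L_h\,d_H(x,x')^\kappa\qquad\text{for all }x,x',y\in\dN .
\]
Moreover,
\begin{equation}\label{local}
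|h(x,y)-h(x',y)|\le C\big(\#\pd(x)+\#\pd(x')\big)^{1/r}d_H(x,x').
\end{equation}
\end{lemma}

\begin{proof}
Boundedness is clear in Case (a), and follows from \eqref{count} and $r>d$ in Case (b). Hence $|h(x,y)-h(x',y)|\le CW_r(\pd(x),\pd(x'))$. Using an optimal bottleneck matching and \eqref{stab}, we obtain \eqref{local}. This also settles Case (a), where the number of points in a diagram is bounded.

Consider Case (b). We may assume $0<e:=d_H(x,x')\le1$. Collapse the diagonal to a point $\partial$ with $|\partial|=0$, and use the quotient metric
\[
d_\partial(u,v)=\min\{\|u-v\|_\infty,|u|+|v|\},\qquad d_\partial(u,\partial)=|u|.
\]
Then $W_r$ is the least $\ell^r$-norm of $(d_\partial(u_i,v_i))_i$ over enumerations of the two diagrams, each padded with infinitely many copies of $\partial$. Indeed, a pair at distance $|u|+|v|$ can be split into two matches with $\partial$ at no greater cost. The same holds for $W_\infty$.

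Enumerate $\pd(x)$, $\pd(x')$ and $\pd(y)$ in this way as $(u_i)$, $(u_i')$ and $(v_i)$, so that $a_i=d_\partial(u_i,v_i)$ and $b_i=d_\partial(u_i,u_i')$ satisfy
\[
\|a\|_r=W_r(\pd(x),\pd(y)),\qquad b_i\le e .
\]
Order the triples by decreasing $\max\{|u_i|,|u_i'|,|v_i|\}$. By \eqref{count}, $c_i:=a_i+b_i\le Ci^{-1/d}$. We may assume $c\ne0$. The triangle inequality and the convexity of $\|\cdot\|_r^2$ give
\begin{equation}\label{convex}
h(x',y)-h(x,y)\le\tfrac12\big(\|c\|_r^2-\|a\|_r^2\big)\le\|c\|_r^{2-r}\sum_ic_i^{r-1}b_i .
\end{equation}

Let $r<2d$. Since $r>2$, H\"older's inequality bounds the right side of \eqref{convex} by $(\sum_i(b_ic_i)^{r/2})^{2/r}$. Furthermore,
\[
\sum_i(b_ic_i)^{r/2}\le Ce^{r/2}\sum_{i\le e^{-d}}i^{-r/(2d)}+C\sum_{i>e^{-d}}i^{-r/d}\le Ce^{r-d}.
\]
So \eqref{convex} is at most $Ce^{2(1-d/r)}$.

Let $r\ge2d$. Then $r-1>d$. Splitting the sum at the level $t=\|c\|_r^2$, we find
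\[
\sum_ic_i^{r-1}\le\frac{\|c\|_r^r}t+\sum_i\min\{t,Ci^{-1/d}\}^{r-1}\le\|c\|_r^{r-2}+Ct^{r-1-d}=\|c\|_r^{r-2}\big(1+C\|c\|_r^{r-2d}\big).
\]
As $\|c\|_r\le C$, \eqref{convex} is at most $Ce$. Exchanging $x$ and $x'$ completes the proof.
\end{proof}

For the lower bound, let $\Sigma_z$ be the vertex set of a regular $(k+1)$-simplex with circumradius $z$, fixed orientation and center at a fixed interior point of $\fD$. It has $k+2$ points, and $d_H(\Sigma_z,\Sigma_{z'})\le|z-z'|$. The boundary of the simplex enters the \v Cech filtration at radius $\beta z$, where $\beta\in[0,1)$ depends only on $k$. It is filled at radius $z$. Thus
\begin{equation}\label{simplex}
\pd(\Sigma_z)=\{(\beta z,z)\}.
\end{equation}

\begin{lemma}\label{L:lower}
Let $O\in\dN$ be a one-point cloud. There are $c_0>0$ and $e_0\in(0,1]$ such that for each $e\in(0,e_0]$ there are $Q_e^0,Q_e^1\in\dN$ with
\[
d_H(Q_e^0,Q_e^1)\le e,\qquad h(Q_e^1,O)-h(Q_e^0,O)\ge c_0e^\kappa .
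\]
In particular, the exponent in Lemma~\ref{L:holder} is optimal.
\end{lemma}

\begin{proof}
The diagram of $O$ is empty, so $h(\Sigma_z,O)=(1-\beta)^2z^2/8$. If $\kappa=1$, take $Q_e^0=\Sigma_{z_0}$ and $Q_e^1=\Sigma_{z_0+e}$ with a small fixed $z_0>0$.

Let $\kappa<1$, so that we are in Case (b). Divide a closed cube $Q\subset\fD$ of side $s$ into $N^d$ equal cells. Let $P_N$ consist of one translate of $\Sigma_z$, $z=s/(5N)$, centered in each cell. Balls of radius less than $3z/2$ around points in different cells are disjoint. So $\pd(P_N)$ contains $N^d$ copies of $(\beta z,z)$, and
\[
h(P_N,O)\ge cN^{-2(1-d/r)}=cN^{-\kappa}
\]
for some $c>0$. Every point of $Q$ is within $s\sqrt d/N$ of $P_N$, so all deaths occur by this radius. With \eqref{count} and $r>d$, it follows that $h(P_N,O)\to0$ as $N\to\infty$.

Given a small $e$, put $N=\lceil s\sqrt d/e\rceil$ and $Q_e^1=P_N$. Let $Q_e^0=P_{N'}$, where $N'\ge N$ is so large that $h(P_{N'},O)\le h(P_N,O)/2$. Both clouds are $e$-dense subsets of $Q$, so their Hausdorff distance is at most $e$. The difference of the kernel values is at least $cN^{-\kappa}/2\ge c_0e^\kappa$.
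\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BKRR} U. Bauer, M. Kerber, F. Roll and A. Rolle (2023). A unified view on the functorial nerve theorem and its variations. \emph{Expo. Math.} 41.
\bibitem{Bil} P. Billingsley (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\bibitem{BHT} B. C. Boniece, L. Horv\'ath and L. Trapani (2026). Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422.
\bibitem{BBD} S. Borovkova, R. Burton and H. Dehling (2001). Limit theorems for functionals of mixing processes with applications to U-statistics and dimension estimation. \emph{Trans. Amer. Math. Soc.} 353.
\bibitem{CEH} D. Cohen-Steiner, H. Edelsbrunner and J. Harer (2007). Stability of persistence diagrams. \emph{Discrete Comput. Geom.} 37.
\bibitem{CEHM} D. Cohen-Steiner, H. Edelsbrunner, J. Harer and Y. Mileyko (2010). Lipschitz functions have $L_p$-stable persistence. \emph{Found. Comput. Math.} 10.
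\bibitem{DVWW} H. Dehling, D. Vogel, M. Wendler and D. Wied (2017). Testing for changes in Kendall's tau. \emph{Econometric Theory} 33.
\bibitem{dPG} V. H. de la Pe\~na and E. Gin\'e (1999). \emph{Decoupling}. Springer.
\bibitem{DKV} H. Dette, K. Kokot and S. Volgushev (2020). Testing relevant hypotheses in functional time series via self-normalization. \emph{J. R. Stat. Soc. Ser. B} 82.
\bibitem{EJ} C.-G. Esseen and S. Janson (1985). On moment conditions for normed sums of independent variables and martingale differences. \emph{Stochastic Process. Appl.} 19.
\bibitem{Gir} D. Giraudo (2019). Limit theorems for U-statistics of Bernoulli data. arXiv:1904.07296.
\bibitem{Gir26} D. Giraudo (2026). Functional central limit theorems for U-statistics of beta-mixing data. arXiv:2605.30999.
\bibitem{HH} P. Hall and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
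\bibitem{HW} T. Hsing and W. B. Wu (2004). On weighted U-statistics for stationary processes. \emph{Ann. Probab.} 32.
\bibitem{Ibr} I. A. Ibragimov (1975). A note on the central limit theorem for dependent random variables. \emph{Theory Probab. Appl.} 20.
\bibitem{KR} J. Krebs and D. Rademacher (2024). Two-sample tests for relevant differences in persistence diagrams. arXiv:2401.10349.
\bibitem{MP00} F. Merlev\`ede and M. Peligrad (2000). The functional central limit theorem under the strong mixing condition. \emph{Ann. Probab.} 28.
\bibitem{MP06} F. Merlev\`ede and M. Peligrad (2006). On the weak invariance principle for stationary sequences under projective criteria. \emph{J. Theoret. Probab.} 19.
\bibitem{PU} M. Peligrad and S. Utev (2005). A new maximal inequality and invariance principle for stationary sequences. \emph{Ann. Probab.} 33.
\bibitem{BE} \emph{Uniform and nonuniform Berry--Esseen bounds for Studentized sums and U-statistics under weak dependence} (2026). arXiv:2612.09246.
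\bibitem{WW} W. B. Wu and M. Woodroofe (2004). Martingale approximations for sums of stationary processes. \emph{Ann. Probab.} 32.
\end{thebibliography}

\end{document}
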